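\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{The message complexity of finite-time consensus with positive diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the communication needed to reach exact consensus by a finite product of stochastic matrices with positive diagonals, counting one message per positive off-diagonal entry. We prove that $n\geq 2$ agents always need at least $3n-4$ messages, and that this number suffices for average consensus on the complete graph. On every connected undirected graph, $10n$ messages suffice. Such linear counts require some self-weights to be polynomially small in $n$. We also construct directed graphs on which the optimal number of messages is $\Theta(n^2)$.
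\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a consensus algorithm, each agent stores one number and repeatedly replaces it by a weighted mean of that number and of those it receives \cite{TBA,JLM}. If the weights may vary with time, exact agreement can be reached after finitely many steps, and much attention has been paid to the number of steps required \cite{LG,HJOV,KoGao,KoShi,Nguyen}.

Hendrickx, Shi and Johansson \cite{HSJ} considered this question under the usual assumption that no agent ever discards its own value, so that all matrices have positive diagonals. They showed that $n(n-1)/2$ steps suffice for averaging on any connected undirected graph. They also showed that a directed graph must be strongly connected and contain an even cycle. Their algorithm updates all the nodes already in agreement whenever a new node joins them, and thus sends a quadratic number of messages. So does the node-by-node algorithm of Ko and Gao \cite{KoGao}.

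Sharp message counts are known on the complete graph for two subclasses of these matrices. When every update is the midpoint of two values, Shi, Li, Johansson and Johansson \cite{SLJJ} proved that the optimum for $n=2^k+r$ nodes, $0\leq r<2^k$, is $kn+2r$. For symmetric exchanges between two nodes with arbitrary weights, Janzer, Johnson and Leader \cite[Theorem 1.4]{JJL} proved that the optimal number of exchanges lies between $\frac12 n\log_2 n$ and $\frac12 n\log_2 n+2n$; see \cite{KoShi,Ko} for earlier bounds on such schedules. In both classes the cost is $n\log_2 n+O(n)$ messages. If zero diagonal entries are allowed, on the other hand, one can gather the average at the root of a tree and send it back \cite{LG}. This takes $2n-2$ messages, which is optimal for averaging \cite{HS}.

In this paper, we determine what the positivity condition itself costs. The optimum on the complete graph is exactly $3n-4$ messages, and a linear number remains sufficient on every connected undirected graph. To our knowledge, no $o(n\log n)$ bound was known for matrices with positive diagonals, even on the complete graph. As in \cite{HSJ}, the weights are designed in advance with knowledge of the graph, arithmetic is exact, and the matrices need not be doubly stochastic.

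Let us make the problem precise. Throughout, $V=\{1,\dots,n\}$ with $n\geq2$, the unit vectors are denoted by $e_i$, and $v'$ is the transpose of $v$. The \emph{graph of} a nonnegative matrix $A$ has an arc $(j,i)$ whenever $i\neq j$ and $A_{ij}>0$. We write $m(A)$ for its number of arcs, and call $A$ \emph{consistent} with $\G$ if all these arcs belong to $\G$. A nonnegative matrix is \emph{stochastic} if $A\1=\1$.

\begin{defn}
A \emph{consensus sequence} on $\G$ is a sequence $(A_1,\dots,A_T)$ of stochastic matrices with positive diagonals, consistent with $\G$, such that $A_T\cdots A_1=\1v'$ for some $v$. It achieves \emph{average consensus} if $v=\frac1n\1$.
\end{defn}

\begin{defn}
The \emph{number of messages} of a sequence is $\sum_t m(A_t)$. We denote by $m(\G)$ its minimum over all consensus sequences on $\G$, of any length.
\end{defn}

A message is thus one value sent by one node to one other node in the iteration $x(t)=A_tx(t-1)$. Any number of messages may be sent simultaneously. Note that a nonnegative rank-one matrix $M$ with positive diagonal is entrywise positive, because $M_{ij}M_{ji}=M_{ii}M_{jj}$. This applies to the product of any consensus sequence.

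Section \ref{sec:complete} establishes the value $3n-4$ and describes the effect of a lower bound on the self-weights. Section \ref{sec:undirected} gives the linear bound for undirected graphs, and Section \ref{sec:directed} shows that it does not extend to directed graphs. Section \ref{sec:ccl} lists some open questions.

\section{Complete graphs}\label{sec:complete}

Every sequence is consistent with the complete graph, so a lower bound for that graph holds for all graphs.

\begin{thm}\label{thm:exact}
Every consensus sequence on $n\geq2$ nodes has at least $3n-4$ messages. Average consensus can be achieved with exactly $3n-4$ messages on any graph containing all arcs $(i,j)$ with $1\leq|i-j|\leq2$, and in particular on the complete graph.
\end{thm}

We begin with the construction. It uses the familiar device of combining prefix and suffix sums, in a pattern resembling the gossip schemes of West \cite{West}.

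\begin{lem}\label{lem:ladder}
Let $v$ be a positive vector whose entries sum to one. There is a consensus sequence with product $\1v'$ and $3n-4$ messages that only uses arcs with $|i-j|\leq 2$. All its diagonal entries are at least $\min_i v_i$.
\end{lem}
\begin{proof}
Let $\mu[i,j]$ be the mean of $x_i(0),\dots,x_j(0)$ with weights proportional to $v_i,\dots,v_j$.

First, for every odd $i<n$, nodes $i$ and $i+1$ exchange their values and both move to $\mu[i,i+1]$. Next, for even $i\geq4$ in increasing order, node $i$ reads node $i-2$ and moves to $\mu[1,i]$. For odd $i\leq n-2$ in decreasing order, node $i$ reads node $i+2$ and moves to $\mu[i,n]$. Every even node $i$ now holds $\mu[1,i]$, and every odd node $i$ holds $\mu[i,n]$. Finally, for every even $i<n$, nodes $i$ and $i+1$ exchange their values and both move to $\mu[1,n]$. Node $1$, and node $n$ if it is even, already hold this value.

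Each pair $\{i,i+1\}$ carries two messages and each pair $\{i,i+2\}$ carries one, for a total of $2(n-1)+(n-2)$. Every self-weight is the weight of a nonempty interval divided by that of an interval containing it, and is hence at least $\min_iv_i$.
\end{proof}

The lower bound rests on two facts: information must travel between all pairs of nodes, and the rank of the product must fall from $n$ to $1$. For the first, we use the following classical result.

\smallskip
\noindent\textbf{Telephone theorem} \cite{Tij,BS,HMS}.
\emph{Suppose that each of $n$ persons knows a different item, and that in a call two persons share everything they know. Any sequence of calls after which everyone knows every item has at least $2n-4$ calls.}
\smallskip

We call \emph{gate} a nonnegative matrix with unit diagonal whose graph has at least one arc and, apart from isolated nodes, is either a single arc or strongly connected. Let $r(B)=\dim\ker B$. A sequence of calls \emph{serves} a gate if, for each of its arcs $(j,i)$, everything known to $j$ before the calls is known to $i$ after them. The next lemma shows that each dimension of the kernel allows us to save a call.

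\begin{lem}\label{lem:calls}
A strongly connected gate $B$ with maximum out-degree $\Delta$ can be served by at most
$$m(B)-\max\{r(B),1\}-(\Delta-1)$$
calls.
\end{lem}
\begin{proof}
We ignore the isolated nodes and let $s$ be the number of remaining ones. Choose a node $h$ of out-degree $\Delta$, and order the nodes by nonincreasing distance to $h$. For each $i\neq h$, mark one arc from $i$ to a later node. Among the nodes other than $h$, let $X$ be the set of those of out-degree two, and $Y$ the set of those of larger out-degree.

For $i\in X$, leave $i$ by its unmarked arc, and then follow marked arcs until first reaching a node of $X\cup Y\cup\{h\}$. Call this node $\varphi(i)$. If $\varphi(i)=i$, we have traced a simple cycle $C_i$ in which all nodes other than $i$ have out-degree one. These cycles are pairwise disjoint, since $i$ is the first node of $X$ reached from any node of $C_i$.

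We color the nodes of $X$ in order. Node $i$ is blue if $\varphi(i)$ is an earlier node of $X$ that is red, and $i$ is red otherwise. Let $F_1$ consist of $Y\cup\{h\}$ and the red nodes, and $F_2$ of $Y\cup\{h\}$ and the blue nodes. Summing the out-degrees gives
\begin{align}
m(B)&\geq s+(\Delta-1)+|X|+2|Y|\nonumber\\
&=(s+|F_2|-2)+|F_1|+(\Delta-1).\label{eq:degrees}
\end{align}

Consider a simple cycle avoiding $Y\cup\{h\}$, and let $i$ be its last node in our order. The cycle leaves $i$ by an unmarked arc, so $i\in X$ and $\varphi(i)$ lies on the cycle. If $\varphi(i)=i$, the cycle is $C_i$ and $i$ is red. Otherwise $\varphi(i)$ is an earlier node of $X$, and its color differs from that of $i$. Hence $F_1$ meets every simple cycle, and $F_2$ meets every simple cycle other than the $C_i$.

Deleting the rows and columns in $F_1$ therefore leaves a matrix that is triangular up to a reordering and has unit diagonal. Since also $h\in F_1$, we have $|F_1|\geq\max\{r(B),1\}$. By \eqref{eq:degrees}, it remains to serve $B$ with $s+|F_2|-2$ calls.

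The strongly connected components left after deleting $F_2$ are single nodes and the cycles $C_i$. We place the calls as follows.
\begin{itemize}
\item Node $h$ calls every other node of $F_2$.
\item The components are visited in topological order. A single node is called by $h$. For a cycle $C_i$, node $h$ calls $i$, and $i$ then calls the other nodes of $C_i$ in the order in which they follow it on the cycle.
\item Node $h$ calls every other node of $F_2$ again.
\end{itemize}
This makes $2(|F_2|-1)+s-|F_2|$ calls, as required. Arcs starting in $F_2$ are served because every node hears from $h$, directly or not, after the first stage. Arcs inside $C_i$ are served by the calls of $i$. Any other arc starts at a node that $h$ calls in the second stage, and ends in a later component or in $F_2$. It is thus served through $h$.
\end{proof}

Lemma \ref{lem:calls} will give the bound $3n-5$, with equality possible only for sequences of a special form. We exclude these by a potential argument. A different potential combining a rank with a count of nodes was used in \cite{JJL} for a problem on shuffles.

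\begin{lem}\label{lem:potential}
Let $B_1,\dots,B_R$ be gates whose product $B_R\cdots B_1$ has rank one, and let $W_0=\R^n$, $W_t=B_tW_{t-1}$. Suppose that each gate is either a single arc, or singular with a simple cycle as its graph. Suppose also that $\ker B_t\subseteq W_{t-1}$ for all $t$. Then $\sum_tm(B_t)\geq3n-4$.
\end{lem}
\begin{proof}
Let $Q_t=\R^n/W_t$, and let $y_i(t)\in Q_t$ be the class of $e_i$. Let $\rho_t$ be the number of distinct rays $\{\lambda y_i(t):\lambda>0\}$ generated by the nonzero $y_i(t)$. Let $\kappa_t$ be the number of connected components of the undirected graph on $V$ formed by the arcs of $B_1,\dots,B_t$. The product $B_t\cdots B_1$ is block diagonal with respect to these components $C$, so
\begin{equation}\label{eq:sum}
Q_t=\bigoplus_C\operatorname{span}\{y_i(t):i\in C\}.
\end{equation}
Define
$$\Psi_t=3\dim Q_t-\rho_t-\kappa_t.$$
Then $\Psi_0=-n$. The full product is positive, so $\kappa_R=1$ and $\Psi_R\geq3(n-1)-n-1$. Thus $\Psi_R-\Psi_0\geq 3n-4$, and it suffices to prove that $\Psi_t-\Psi_{t-1}\leq m(B_t)$.

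Fix $t$ and put $B=B_t$. We omit the index for objects at time $t-1$, and use a superscript $+$ for time $t$. Since $\ker B\subseteq W$, the matrix $B$ induces an injective map $Q\to Q^+$, through which we regard $Q$ as a subspace of $Q^+$. With this convention,
\begin{equation}\label{eq:y}
y_j=\sum_iB_{ij}y_i^+\qquad\text{for all }j.
\end{equation}

Suppose first that $B$ is a single arc $(j,i)$. Then $Q^+=Q$, and the only vector that may change is $y_j^+=y_j-B_{ij}y_i$. Each of $\rho$ and $\kappa$ thus decreases by at most one, and we claim that they do not both decrease. If $y_i=0$ or $y_j=0$, no ray is lost. If both are nonzero and $\kappa$ decreases, then $y_j^+$ has nonzero parts in two summands of \eqref{eq:sum}. It therefore generates a new ray, and $\rho$ does not decrease. Hence $\Psi^+-\Psi\leq1$.

Suppose now that $B$ is a singular cycle on a set $S$ of $s=m(B)$ nodes. Solving $Bk=0$ and $w'B=0$ along the cycle shows that both kernels have dimension one. Their generators $k$ and $w$ have support exactly $S$, with alternating signs. So $Q$ is the hyperplane of $Q^+$ defined by $w$. The vectors $y_i^+$, $i\in S$, lie outside this hyperplane, and occur on both sides of it. For $i\notin S$ we have $y_i^+=y_i\in Q$.

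Let $\alpha$ be the number of rays generated by the nonzero $y_i$, $i\in S$, and $\beta$ the number generated by the $y_i^+$, $i\in S$. We have just seen that $\beta\geq2$ and $\rho-\rho^+\leq\alpha-\beta$. Let $c$ be the number of components at time $t-1$ that meet $S$, so that $\kappa-\kappa^+=c-1$. Call such a component $C$ \emph{exceptional} if the vectors $y_i$, $i\in S\cap C$, are nonzero and lie on distinct rays. If there are $g$ exceptional components, then $\alpha\leq s-(c-g)$, and
$$\Psi^+-\Psi\leq3+(\alpha-\beta)+(c-1)\leq s+g+2-\beta.$$
It remains to show that $g\leq\beta-2$.

Assume instead that $g\geq\beta-1\geq1$, and let $U=\operatorname{span}\{y_i^+:i\in S\}$. By \eqref{eq:sum} and \eqref{eq:y}, the space $U\cap Q$ contains the direct sum of the $g$ nonzero spaces $\operatorname{span}\{y_i:i\in S\cap C\}$ with $C$ exceptional. Therefore
$$g\leq\dim(U\cap Q)=\dim U-1\leq\beta-1,$$
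and equality holds throughout. The $\beta$ rays are thus linearly independent, and each of the $g$ spaces is a line.

Take an exceptional $C$. Since $k\in W$, we have $\sum_{i\in S}k_iy_i=0$, and \eqref{eq:sum} gives $\sum_{i\in S\cap C}k_iy_i=0$. So $S\cap C$ has at least two nodes. Their vectors lie on distinct rays of one line, and hence point in opposite directions. By \eqref{eq:y}, both belong to the cone generated by the $\beta$ rays. This is impossible, because a cone with linearly independent generators contains no line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The upper bound is Lemma \ref{lem:ladder}. For the lower bound, take a consensus sequence with $m$ messages.

We first split it into gates. Write each of its matrices as $D(I+N)$, with $D$ positive diagonal and $N$ of zero diagonal. Multiplication by $I+N$ can be performed by treating the strongly connected components of its graph one at a time, receivers before senders. For each component, we apply the corresponding diagonal block of $I+N$. Then, for each arc $(j,i)$ entering the component, we add $N_{ij}x_j$ to $x_i$; the value $x_j$ has not yet been modified. This expresses $I+N$ as a product of gates in which each arc appears once. The factors $D$ can be moved to the left of the whole product and dropped, because conjugation by a positive diagonal matrix turns a gate into a gate with the same graph. We obtain gates $B_1,\dots,B_R$ with $m$ arcs in total, whose product has rank one and is therefore positive.

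Serve these gates in turn, using one call for a single arc and Lemma \ref{lem:calls} otherwise. Since the product is positive, everyone knows every item after these calls. Let $b$ be the number of gates that are neither single arcs nor singular simple cycles. Each of them has $r(B_t)=0$ or $\Delta\geq2$, so the telephone theorem yields
$$m\geq2n-4+\sum_tr(B_t)+b.$$
With $W_t$ as in Lemma \ref{lem:potential}, we also have
$$n-1=\sum_t\dim(W_{t-1}\cap\ker B_t)\leq\sum_tr(B_t).$$
If $m\leq3n-5$, these two relations force $b=0$ and $\ker B_t\subseteq W_{t-1}$ for every $t$. Lemma \ref{lem:potential} then gives $m\geq3n-4$, a contradiction.
\end{proof}

For averaging, Lemma \ref{lem:ladder} uses self-weights as small as order $1/n$. The next result shows that polynomially small self-weights are unavoidable for a linear count. Its first part is the argument of \cite{SLJJ}, where $\delta=1/2$.

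\begin{prop}\label{prop:delta}
A consensus sequence whose diagonal entries are all at least $\delta\in(0,1)$ has at least $n\log n/\log(1/\delta)$ messages. For $1/n\leq\delta\leq1/8$, this bound is attained up to an absolute constant factor by an average consensus sequence on the complete graph.
\end{prop}
\begin{proof}
If node $i$ receives $u_i$ messages, then $v_i\geq\prod_t[A_t]_{ii}\geq\delta^{u_i}$. Since $\prod_iv_i\leq n^{-n}$, the lower bound follows.

Let $k=\lfloor1/(4\delta)\rfloor\geq2$. We show by induction on $\ell\geq1$ that $3n\ell$ messages suffice for any $n\leq k^\ell$ nodes. The claim then follows with $\ell=\lceil\log_kn\rceil$. For $n\leq k$, use Lemma \ref{lem:ladder}, the case $n=1$ being trivial. Otherwise, split the nodes into $k$ groups of sizes $q=\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, and average each group by induction. Then split the nodes into $q$ teams, each having one or two members from every group. Apply Lemma \ref{lem:ladder} in each team, sharing the weight $n_j/n\geq1/(2k)$ of a group of size $n_j$ equally between its members in that team. Every team reaches the global average, all self-weights are at least $1/(4k)\geq\delta$, and at most $3n$ messages are added.
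\end{proof}

\section{Undirected graphs}\label{sec:undirected}

In Lemma \ref{lem:ladder}, the prefix and suffix means travel along disjoint paths. A tree offers no such paths, but we show that this only costs a constant factor.

\begin{thm}\label{thm:tree}
On any graph with a bidirectional spanning tree, average consensus can be achieved with at most $10n$ messages. Moreover, the sequence can be chosen so that each step involves only the two ends of one edge. In particular, $3n-4\leq m(\G)\leq10n$ for every connected undirected graph.
\end{thm}

We first remove the constraint on the row sums by a standard diagonal rescaling, the one that also underlies push-sum algorithms \cite{KDG}.

\begin{lem}\label{lem:scale}
Let $B_1,\dots,B_T$ be nonnegative matrices with positive diagonals such that $B_T\cdots B_1$ vanishes on a hyperplane. Then there are stochastic matrices $A_t$, with the same zero entries as $B_t$, such that $A_T\cdots A_1=\frac1n\1\1'$.
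\end{lem}
\begin{proof}
The product has a positive diagonal and rank one, so it equals $uw'$ for positive vectors $u,w$. Let $d_0$ have entries $1/(nw_i)$, and set $d_t=B_td_{t-1}$ and $D_t=\operatorname{diag}(d_t)$. The vectors $d_t$ are positive, and $d_T=u$. The matrices $A_t=D_t^{-1}B_tD_{t-1}$ are stochastic, and their product is $D_T^{-1}uw'D_0=\frac1n\1\1'$.
\end{proof}

In particular, consensus and average consensus have the same optimal cost on every graph.

\begin{proof}[Proof of Theorem \ref{thm:tree}]
By Lemma \ref{lem:scale}, it suffices to drive all states in some hyperplane to zero. A node may multiply its value by a positive constant for free. With one message, written $g\leftarrow h$, node $g$ may take any combination with positive coefficients of its own value and that of a neighbor $h$. In an exchange $g\leftrightarrow h$, both do so simultaneously.

Two adjacent nodes holding the same value $a$ can act as a single node $K$. Indeed, suppose that one of them has a neighbor $g$ holding $b$, and let $\lambda,\mu>0$. That node moves to $\lambda a+2\mu b$, the other rescales to $\lambda a$, and an exchange brings both to $\lambda a+\mu b$. Thus $K\leftarrow g$ costs three messages, $g\leftarrow K$ costs one, and $K\leftrightarrow g$ costs four. This overshooting is the two-node case of the method used in \cite{HSJ} to move a set of agreeing nodes.

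\emph{Decomposition.} Root the tree and scan it from the top. Whenever an unmatched node has a child, match it with one of its children. We call the matched pairs \emph{couples}. Every unmatched node is childless and has a matched parent. Group the unmatched children of each node into pairs, called \emph{twins}, leaving at most one of them over. Such a leftover node is a \emph{spare} of the couple containing its parent.

A \emph{unit} is a couple or a pair of twins. Each unit other than the root couple hangs from a node of a couple $K$, and is called a \emph{guest} of $K$. We denote the nodes of a guest by $g$ and $h$. For a couple, $g$ is adjacent to $K$ and $h$ is a child of $g$. For twins, both are adjacent to $K$.

\emph{Preparation.} We first equalize each pair of twins in turn. Node $g$ and its parent exchange and take a common value. Acting as a single node, they then exchange with $h$, and all three take a common value. This costs six messages.

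Next, consider a couple $\{p,q\}$. Each of its spares exchanges with its parent so that the two agree. If $p$ and $q$ now hold $a$ and $b$, they exchange and move to $a+2b$ and $2a+b$, respectively. Each spare reads its parent and moves to $a+b$, and another exchange brings $p$ and $q$ to $a+b$. This costs four messages, plus three per spare.

Both nodes of each unit $U$ now hold a common value $x_U$, as do its spares. These values are linear forms in the initial state, nonzero and with nonnegative coefficients. From now on, we assume that the initial state lies in the hyperplane $\sum_Ux_U=0$.

\emph{Upward phase.} Let $\sigma_U$ be the sum of the values $x_{U'}$ over $U$ and all units below it. Working from the bottom of the tree, each couple $K$ absorbs its guests one at a time. Suppose that $K$ holds $a$ and that both nodes of the guest $U$ hold $b=\sigma_U$. Put $s=a+b$. Listing values in the order $(K,g,h)$, the absorption is
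$$(a,b,b)\xrightarrow{K\leftrightarrow g}(s,\,b+2a,\,b),$$
and costs four messages. After its last absorption, $K$ holds $\sigma_K$. For the root couple, $\sigma_K=0=-\sigma_K$.

\emph{Downward phase.} We now release the guests. With the same notation, suppose that $K$ holds $-s$ and that the guest has not changed since its absorption. We claim that we can reach
\begin{equation}\label{eq:release}
(-\theta a,\,-\eta b,\,-\eta b)
\end{equation}
for any $\theta,\eta\in\{0,1\}$, provided that $\eta=0$ in the case of twins. In each move below, every updated value is a combination with positive constant coefficients of the two values involved.

If the guest is a couple and $\theta=1$, we use
\begin{align*}
(-s,b+2a,b)&\xrightarrow{g\leftarrow K}(-s,-b,b)\xrightarrow{g\leftrightarrow h}(-s,b,-b)\\
&\xrightarrow{K\leftarrow g}(-a,b,-b)\\
&\xrightarrow{g\leftrightarrow h}(-a,-\eta b,-\eta b).
\end{align*}
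If it is a couple and $\theta=0$, we note that $3s-\eta b=\frac32(b+2a)+(\frac32-\eta)b$, and use
\begin{align*}
(-s,b+2a,b)&\xrightarrow{g\leftrightarrow h}(-s,s,3s-\eta b)\\
&\xrightarrow{K\leftrightarrow g}(0,-s,3s-\eta b)\\
&\xrightarrow{g\leftrightarrow h}(0,-\eta b,-\eta b).
\end{align*}
Each of these costs eight messages. For twins, we use
\begin{align*}
(-s,b+2a,b)&\xrightarrow{h\leftarrow K}(-s,b+2a,-a)\\
&\xrightarrow{K\leftrightarrow g}(a,a,-a)\xrightarrow{K\leftrightarrow h}(-a,a,0),
\end{align*}
and then reach $(-\theta a,0,0)$ by $g\leftarrow K$ if $\theta=1$, or by $K\leftrightarrow g$ if $\theta=0$. This costs ten messages, plus three if $\theta=0$. The claim is proved.

Starting at the root, a couple $K$ holding $-\sigma_K$ releases its guests in the reverse order of their absorption. It uses $\theta=1$, which by \eqref{eq:release} leaves it with the value required for the next release. The only exception is the last release of a couple without spares, where $\theta=0$ brings $K$ to zero. A couple with spares instead ends with the value $-x_K$, while its spares still hold $x_K$. All its spares but one move to zero by reading $K$, and the last one exchanges with $K$ so that both reach zero. This costs three messages, plus one per spare.

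A guest with no guests or spares of its own is released with $\eta=0$, and is then at zero. Any other guest $U$ is a couple and is released with $\eta=1$. It then holds $-\sigma_U$ and is treated in the same way as $K$. If the root couple has no guests or spares, it is already at zero. So all nodes end at zero.

\emph{Count.} A pair of twins costs $6+4+10=20$ messages, and a spare costs $3+1=4$. A couple costs at most $4+4+8=16$. We also charge each couple the three additional messages needed either to clear its spares or to release twins with $\theta=0$; at most one of these occurs. The total is at most ten messages per node. Finally, the free rescalings become identity matrices in Lemma \ref{lem:scale} and can be omitted, and every other step uses a single edge.
\end{proof}

\section{Directed graphs}\label{sec:directed}

The linear bound fails for directed graphs, even among those that allow finite-time consensus. To show this, we give a quantitative form of the even cycle condition of \cite{HSJ}, which is the case $S=V$ below. The determinant observation in the proof is classical \cite{BMQ}.

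\begin{prop}\label{prop:cut}
Suppose that the subgraph of $\G$ induced by $S\subseteq V$ has no simple directed cycle of even length. Then every consensus sequence on $\G$ sends at least $|S|-1$ messages from $V\setminus S$ to $S$.
\end{prop}
\begin{proof}
Let $A_t[S]$ be the principal submatrix of $A_t$ on $S$. A permutation contributing to its determinant has only cycles of odd length, and is thus even. The identity contributes a positive term, so $A_t[S]$ is invertible.

Suppose that at most $|S|-2$ messages enter $S$. Consider the initial states supported on $S$ for which all these messages carry the value zero. They form a subspace of dimension at least two, on which $x_S(T)=A_T[S]\cdots A_1[S]x_S(0)$. The product $A_T\cdots A_1$ is injective on this subspace, and so cannot have rank one.
\end{proof}

\begin{thm}\label{thm:directed}
For every $n\geq4$, there is a directed graph $\G_n$ on $n$ nodes on which average consensus can be achieved, and for which
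$$\binom{\lfloor n/2\rfloor-1}{2}\leq m(\G_n)=O(n^2).$$
\end{thm}
\begin{proof}
Let $L=\lfloor n/2\rfloor-1$. Take a directed path $1\to2\to\dots\to L$ and a complete bidirectional graph on the set $K$ of the other $n-L\geq L+2$ nodes. Add an arc from one node $g\in K$ to node $1$, and arcs from node $L$ to all nodes of $K$.

Only one arc enters $S=\{i,\dots,L\}$, and by Proposition \ref{prop:cut} it carries at least $L-i$ messages. These arcs are distinct for $i=1,\dots,L$, which gives the lower bound.

For the upper bound we use Lemma \ref{lem:scale}. Let $\xi\in\R^L$ be the state of the path, and let $J$ be the $L\times L$ matrix with ones on the diagonal and the subdiagonal, and zeros elsewhere. By triangularity, the rows $e_L'J^t$ with $0\leq t<L$ form a basis, and so do the columns $J^te_1$. Choose distinct nodes $k_0,\dots,k_L$ in $K\setminus\{g\}$.

First, all nodes of $K$ move to the sum $b_0$ of their values. Then, for $t=1,\dots,L$, node $k_t$ adds the value of node $L$ to its own, while $\xi$ is replaced by $J\xi$. Node $k_t$ thus obtains $b_t=b_0+e_L'J^{t-1}\xi(0)$, and every value in the network is now a linear combination of $b_0,\dots,b_L$.

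We restrict the initial state to the hyperplane $b_0+\dots+b_L=0$. There, any linear combination of the $b_t$ can be written with nonnegative coefficients. A node of $K\setminus\{k_0,\dots,k_L\}$ can therefore move to any prescribed combination in one step, by reading $k_0,\dots,k_L$.

Since the columns $J^te_1$ form a basis, there are linear combinations $u_1,\dots,u_L$ of the $b_t$ such that the $L$ successive updates $\xi\mapsto J\xi+u_te_1$ bring $\xi$ to zero. We perform these updates, setting the value of $g$ to $u_t$ before the $t$-th one. We then set all nodes of $K\setminus\{k_0,\dots,k_L\}$ to zero. Finally, $k_0,\dots,k_L$ simultaneously move to the sum of their values, which is zero. Each of these phases uses $O(n^2)$ messages.
\end{proof}

\section{Conclusions and open questions}\label{sec:ccl}

On the complete graph, requiring positive diagonals raises the cost of exact averaging from $2n-2$ to exactly $3n-4$ messages. The quadratic number of messages used in \cite{HSJ} can be reduced to a linear one on every connected undirected graph, and the algorithm of Theorem \ref{thm:tree} is asymptotically within a factor $10/3$ of the optimum on each of them. By Proposition \ref{prop:delta}, however, any fixed positive lower bound on the self-weights forces $\Omega(n\log n)$ messages. On some directed graphs, the optimal cost is quadratic even with unrestricted positive self-weights.

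We have not optimized the constant $10$, and the largest value of $m(\G)$ over trees remains to be determined. It would also be interesting to characterize the graphs with $m(\G)=3n-4$, and to know whether the trade-off of Proposition \ref{prop:delta} can be attained on every connected undirected graph.

\end{document}
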